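# Worst-Case Exact Small-Gain Conditions for Quadratic Simulation Functions with Gaussian Noise and Convex Homogeneous Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem of Lavaei, Soudjani, Majumdar and Zamani combines local simulation functions of stochastic subsystems into a weighted sum. For quadratic functions, this bounds the probability of an output error $\varepsilon$ by a multiple of $\varepsilon^{-2}$. We determine what the same local inequalities imply when the noises are Gaussian and independent across subsystems and the gains are monotone, convex and homogeneous. Noise intensities may depend on the internal inputs.

For quadratic local functions, one explicit scalar network maximizes the expectation of every increasing convex functional of their history. For each real $q\ge1$, this gives a necessary and sufficient condition for all networks with the given gains to have a simulation function certifying decay $\varepsilon^{-2q}$. For linear gains, the case $q=1$ is the earlier condition, and it always implies the condition for some $q>1$. For $N$ subsystems coupled through a maximum, the admissible gain rises from $1/N$ to the sharp value $(1+o(1))/(2\ln N)$. When the square roots of the local functions are instead uniformly Lipschitz in the noise, the deterministic small-gain condition is exact. In that case, for matched initial states and offsets at least the squared Lipschitz constants, we find the best guaranteed precision up to an additive term independent of horizon and confidence.

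## I. Introduction

Controllers for a large stochastic network are often designed on a reduced model and then transferred to the plant. The transfer is justified by a bound on the probability that the two outputs separate. Since the network cannot be analyzed as a whole, this bound has to be assembled from inequalities verified on single subsystems. It is therefore natural to ask how much those inequalities guarantee.

In discrete time, Lavaei et al. [1, Theorem 4.2] showed that a weighted sum of local functions is a simulation function under a matrix small-gain condition. Later results use dissipativity [2], finite-step certificates [3] and moment bisimulations [4]; see the survey [5]. The simulation-function results control a first moment, so quadratic certificates give failure probabilities of order $\varepsilon^{-2}$. A max-type theorem under the deterministic cycle condition is stated in [6], but it needs further hypotheses (Remark 4.5). For a single system, sharper tails are available from exponential certificates [7] and from concentration under additive [8] or multiplicative [9] noise.

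Here we assume Gaussian noises, independent across subsystems. We allow monotone, convex, homogeneous gains, which include the linear and max-linear ones. Exactness always refers to the worst network with the given local data.

- For quadratic local functions, we identify the worst network (Theorem 4.1), the exact small-gain condition of every order $q\ge1$ (Theorem 4.2), and the critical tail exponent (Corollary 4.3). No new local inequality has to be checked. The converse statements allow the noise intensity to depend on the internal inputs.
- For local functions whose square roots are uniformly Lipschitz in the noise, we find the exact condition (Theorem 4.6). For matched initial states and offsets at least the squared Lipschitz constants, we also find the optimal precision up to an explicit additive term.
- For quadratic functions, linear gains, and noise intensities depending only on the local state, as in [1], the exact condition of each integer order is a finite system of linear inequalities (Theorem 5.1). At order one it is the condition of [1].

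We use backward propagation of convexity, a method developed for ARCH-type recursions in [10], [11]. Critical moment exponents of random recursions go back to Kesten [12]. Our contribution is to show that the local mean inequalities already force comparison with a single network, and to derive matching necessary and sufficient conditions from it.

## II. Discrete-Time Stochastic Control Systems

### A. Preliminaries

The letter $\xi$ denotes a standard normal variable or vector, and $Q(z):=\mathbb P\{\xi>z\}$ in the scalar case. We write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every nondecreasing convex $\phi$.

Let $F$ be a $\sigma$-Lipschitz function of a standard normal vector. Gaussian isoperimetry [13] gives, for $t\ge0$,
$$\mathbb P\{F>s\}\le Q(z)\ \Longrightarrow\ \mathbb P\{F>s+\sigma t\}\le Q(z+t).\tag{1}$$
The Gaussian logarithmic Sobolev inequality implies [14]
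$$\mathbb E e^{\theta F^2}\le\exp\Big(\frac{\theta\,\mathbb EF^2}{1-2\sigma^2\theta}\Big)\quad\text{for }\theta\ge0,\ 2\sigma^2\theta<1.\tag{2}$$

### B. Notation

Inequalities, products, squares, roots and positive parts $[\cdot]_+$ of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$, and $\mathbf 1$ for the all-ones vector. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$.

A *gauge* is a nondecreasing, convex, positively homogeneous function $\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$. Gauges are subadditive. If $\gamma$ is a gauge, so is $s\mapsto\sqrt{\gamma(s^2)}$. To see its subadditivity, apply $\gamma$ to $(s+t)^2\le s^2/\tau+t^2/(1-\tau)$ and minimize over $\tau\in(0,1)$.

We repeatedly use that, for convex $\phi$ and $0\le\beta<1$,
$$\phi(\beta s+t)\le\beta\phi(s)+(1-\beta)\,\phi\big(t/(1-\beta)\big).\tag{3}$$

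### C. Subsystems

For $i=1,\dots,N$, subsystem $\Sigma_i$ is
$$x_i^+=f_i(x_i,\omega_i,\nu_i)+g_i(x_i,\omega_i,\nu_i)\varsigma_i,\qquad y_{ij}=h_{ij}(x_i),$$
with Euclidean states and measurable maps. The external input is $\nu_i$, the internal input is $\omega_i=(\omega_{ij})_{j\ne i}\in\mathcal W_i$, and the external output is $y_{ii}$.

**Assumption 1** (in force throughout). The vectors $\varsigma_i(k)$ are standard normal and independent over $i$ and $k$.

The abstraction $\widehat\Sigma_i$ has the same form, with hatted data, $\widehat{\mathcal W}_i\subseteq\mathcal W_i$, and the same vector $\varsigma_i$. Independent concrete and abstract noises, as in [1], correspond to $g_i$ and $\hat g_i$ acting on disjoint coordinates of $\varsigma_i$.

## III. Stochastic Pseudo-Simulation and Simulation Functions

A superscript $+$ on a function denotes its value at the next pair of states.

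**Definition 3.1.** Let $\Gamma_i$ be a gauge on $\mathbb R^N_{\ge0}$ and let $\psi_i\ge0$. A measurable function $V_i(x_i,\hat x_i)$ is a *stochastic pseudo-simulation function* (SPSF) with gain $\Gamma_i$ and offset $\psi_i$ if the following hold.

- For every $j$, $\|h_{ij}(x_i)-\hat h_{ij}(\hat x_i)\|^2\le V_i$.
- Some measurable interface $\nu_i(x_i,\hat x_i,\hat\nu_i,\hat\omega_i)$ ensures, for all states and all $\hat\nu_i,\hat\omega_i,\omega_i$,
$$\mathbb EV_i^+\le\Gamma_i(v)+\psi_i,\qquad v_i:=V_i,\quad v_j:=\|\omega_{ij}-\hat\omega_{ij}\|^2\ \ (j\ne i).\tag{4}$$

As in the probability bound of [1], the contribution of a bounded abstract input is included in the offset. Put $\Gamma:=(\Gamma_1,\dots,\Gamma_N)$.

In the notation of [1], the case $\alpha_i(s)=s^2$, $\gamma_i(s)=s$, $\lambda_i\le1$ gives $\Gamma(v)=Av$ with $A=I-\Lambda+\Delta\ge0$. The small-gain condition there is $\mu^T(A-I)<0$ for some $\mu>0$, that is, $A$ has spectral radius below one. The linear gains of [6] give $\Gamma_i(v)=\max_ja_{ij}v_j$.

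**Definition 3.2.** For two systems without internal inputs, a measurable real-valued function $\mathcal V(x,\hat x)$ is a *stochastic simulation function* (SSF) if, under some measurable interface,
$$\alpha(\|y-\hat y\|)\le\mathcal V,\qquad\mathbb E\mathcal V^+\le\beta\mathcal V+c$$
for some $\alpha\in\mathcal K_\infty$, $\beta\in[0,1)$ and $c\ge0$. It has *order $q$* if one can take $\alpha(s)=c_0s^{2q}$ with $c_0>0$.

This is the notion of [1] with the linear decay required in [1, Theorem 3.3]. The maximal inequality for the nonnegative supermartingale $\mathcal V(k)+c(T-k)$ gives
$$\mathbb P\Big\{\max_{k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\Big\}\le\frac{\mathcal V(0)+cT}{\alpha(\varepsilon)}.\tag{5}$$

**Definition 3.3.** An SPSF or SSF $V$ is *quadratic* if $V=\|Jx-\hat J\hat x\|^2$ for some matrices $J,\hat J$. It has *noise level* $\sigma>0$ if, under its interface, $\sqrt{V^+}$ is a $\sigma$-Lipschitz function of the noise for all states and inputs.

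The next lemma turns a bound on a mean into a bound on a distribution. We claim no novelty for it: part (b) is a standard consequence of (1), and extremal properties related to part (a) appear in [15].

**Lemma 3.4.** Let $\varsigma$ be a standard normal vector.

(a) If $\mathbb E\|a+G\varsigma\|^2\le u$, then $\|a+G\varsigma\|^2\preceq u\xi^2$.

(b) If $F$ is a $\sigma$-Lipschitz function of $\varsigma$, then $F\preceq\mathbb EF+\sigma\xi$.

*Proof.* (a) We may assume that the mean equals $u>0$. Summing over coordinates writes $\|a+G\varsigma\|^2/u$ as a convex combination of variables, each distributed as $X=(m+b\xi)^2$ for some $m^2+b^2=1$. By Jensen's inequality it suffices to show $X\preceq\xi^2$. This is clear if $b=0$ or $|b|=1$.

Otherwise, the logarithm of the density ratio $f_X(x)/f_{\xi^2}(x)$ is an affine function plus $\ln\cosh(m\sqrt x/b^2)$. It is concave, because $\tanh(t)/t$ decreases on $t>0$, and it tends to $-\infty$ as $x\to\infty$. Hence $f_{\xi^2}-f_X$ is nonpositive on a bounded nondegenerate interval and nonnegative outside it. For convex $\phi$, let $\ell$ be the affine function agreeing with $\phi$ at the endpoints of that interval. Both densities have mass one and mean one, so
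$$\mathbb E\phi(\xi^2)-\mathbb E\phi(X)=\int(\phi-\ell)(f_{\xi^2}-f_X)\,dx\ge0.$$

(b) Put $\varphi(z):=\inf\{s:\mathbb P\{F>s\}\le Q(z)\}$. Then $X:=\varphi(\xi)$ has the law of $F$. The function $\varphi$ is nondecreasing, and it is $\sigma$-Lipschitz by (1). Let $Y:=\mathbb EF+\sigma\xi$. For Lipschitz convex $\phi$ with right derivative $\phi'$, both $\phi'(X)$ and $Y-X$ are nondecreasing in $\xi$. Therefore
$$\mathbb E\phi(Y)-\mathbb E\phi(X)\ge\mathbb E[\phi'(X)(Y-X)]\ge\mathbb E\phi'(X)\,\mathbb E(Y-X)=0.$$
Monotone approximation removes the Lipschitz restriction. ∎

**Corollary 3.5.** Let $\mathcal V$ be an SSF with data $\alpha,\beta,c$. If $\mathcal V$ is quadratic, then $\mathcal V^q$ is an SSF with lower bound $\alpha^q$ for some $q>1$. If $\mathcal V$ has noise level $\sigma$ and $0<2\sigma^2\theta<1-\beta$, then $e^{\theta\mathcal V}-1$ is an SSF with lower bound $e^{\theta\alpha}-1$.

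*Proof.* Lemma 3.4(a) gives $\|\mathcal V^+\|_q\le\|\xi^2\|_q(\beta\mathcal V+c)$, and $\beta\|\xi^2\|_q<1$ for $q$ near one. Apply (3) with $\phi(s)=s^q$. For the second claim use (2), the inequality $\beta/(1-2\sigma^2\theta)<1$, and (3) with $\phi(s)=e^{\theta s}-1$. ∎

Both properties in Definition 3.3 pass to weighted sums. Thus, under Assumption 1 and either property, Corollary 3.5 improves the decay in $\varepsilon$ obtained from [1, Theorems 3.3 and 4.2], including for the nonlinear gains allowed there. The exact results below need the gains of Definition 3.1.

## IV. Compositional Abstractions for Interconnected Systems

### A. Networks and their worst case

A *network with data $(\Gamma,\psi)$* consists of $N$ pairs $(\Sigma_i,\widehat\Sigma_i)$ with SPSFs as in Definition 3.1, connected by $\omega_{ij}=y_{ji}$ and $\hat\omega_{ij}=\hat y_{ji}$. Its outputs are $y=(y_{ii})_i$ and $\hat y=(\hat y_{ii})_i$. Initial states are deterministic, and the abstract input is any nonanticipative process. Let $\mathcal F_k$ be the history of states and inputs up to time $k$. Let $V(k)\in\mathbb R^N_{\ge0}$ collect the values of the SPSFs under the local interfaces.

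Our lower bounds use *scalar networks*. In these, $x_i\in\mathbb R$, there is no external input, and $y_{ij}=x_i$. Each abstraction has one state, zero outputs and $\widehat{\mathcal W}_i=\{0\}$, and $V_i=x_i^2$. In the dynamics we write $x_j$ for $\omega_{ij}$.

With independent standard normal vectors $\xi(k)\in\mathbb R^N$ and $\sigma=(\sigma_i)_i$, define
$$Z(k+1)=\xi(k)^2\big(\Gamma(Z(k))+\psi\big),\qquad Z(0)=V(0),\tag{6}$$
$$R(k+1)=\Big[\sqrt{\Gamma(R(k)^2)+\psi}+\sigma\xi(k)\Big]_+,\qquad R(0)=\sqrt{V(0)}.\tag{7}$$

**Theorem 4.1.** Consider a network with data $(\Gamma,\psi)$, and let $\Phi:\mathbb R_{\ge0}^{N(T+1)}\to\mathbb R_{\ge0}$ be nondecreasing and convex.

(a) If the SPSFs are quadratic, then
$$\mathbb E\Phi(V(0),\dots,V(T))\le\mathbb E\Phi(Z(0),\dots,Z(T)).$$
Equality holds for all $T$ and $\Phi$ in the scalar network
$$x_i^+=\sqrt{\Gamma_i(x^2)+\psi_i}\;\varsigma_i,\tag{8}$$
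which has the same data.

(b) If the SPSFs have noise levels $\sigma_i$, then
$$\mathbb E\Phi\big(\sqrt{V(0)},\dots,\sqrt{V(T)}\big)\le\mathbb E\Phi(R(0),\dots,R(T)).$$

*Proof.* Let $X=V$ in case (a) and $X=\sqrt V$ in case (b). Write the corresponding recursion as $z^+=H(z,\xi)$. Each $H_i$ depends on the noise only through $\xi_i$, and is nondecreasing and convex in $z$. In case (b), convexity holds because $(z,t)\mapsto\sqrt{\Gamma_i(z^2)+t^2}$ is a gauge.

Since $\|\omega_{ij}-\hat\omega_{ij}\|^2\le V_j$, inequality (4) gives
$$\mathbb E[V_i(k+1)\mid\mathcal F_k]\le\Gamma_i(V(k))+\psi_i.$$
By Lemma 3.4, together with $\mathbb EF\le\sqrt{\mathbb EF^2}$ in case (b), we have $X_i(k+1)\preceq H_i(X(k),\xi)$ conditionally on $\mathcal F_k$. The components of $X(k+1)$ are conditionally independent. Replacing them one at a time, with the others held fixed, yields
$$\mathbb E[\Psi(X(k+1))\mid\mathcal F_k]\le\mathbb E_\xi\Psi(H(X(k),\xi))\tag{9}$$
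for every finite, nonnegative, nondecreasing convex $\Psi$.

Suppose first that $\Phi$ has linear growth. Put $\Phi_T:=\Phi$ and
$$\Phi_k(z_0,\dots,z_k):=\mathbb E\Phi_{k+1}\big(z_0,\dots,z_k,H(z_k,\xi)\big).$$
By backward induction, each $\Phi_k$ is nondecreasing, convex and of linear growth. By (9), $\Phi_k(X(0),\dots,X(k))$ is a supermartingale. Its initial value is the claimed upper bound.

A general $\Phi$ is an increasing limit of maxima of finitely many nondecreasing affine minorants, including zero, so monotone convergence applies. Finally, (8) satisfies (4) with equality, and its vector $x^2$ obeys (6). ∎

### B. The exact small-gain condition

Let $S_k(v)$ be the solution of (6) with $\psi=0$ and initial value $v$. For fixed noise, every component of $S_k$ is a gauge. Put $b_q(k):=\big\||S_k(\mathbf 1)|_\infty\big\|_q$. The inequality $S_l(v)\le|v|_\infty S_l(\mathbf 1)$ and independence over time give $b_q(k+l)\le b_q(k)b_q(l)$. Hence
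$$\varrho_q:=\lim_{k\to\infty}b_q(k)^{1/k}=\inf_{k\ge1}b_q(k)^{1/k}$$
exists. It is finite, nondecreasing in $q$, and determined by $\Gamma$.

**Theorem 4.2.** Fix $(\Gamma,\psi)$ and a real $q\ge1$. The following are equivalent.

(i) $\varrho_q<1$.

(ii) There are a gauge $W\ge|\cdot|_\infty$ and $\beta\in(0,1)$ such that
$$\|W(\xi^2\Gamma(v))\|_q\le\beta W(v)\quad\text{for all }v\ge0.\tag{10}$$

(iii) Every network with data $(\Gamma,\psi)$ and quadratic SPSFs has an SSF of order $q$.

For any $W$ as in (ii), the function $W(V_1,\dots,V_N)^q$ is such an SSF under the local interfaces.

*Proof.* (i)⇒(ii). Choose $\beta\in(\varrho_q,1)$ and $K\ge1$ with $b_q(K)\le\beta^K$. Define
$$W(v)^q:=\sum_{k=0}^{K-1}\beta^{-kq}\,\mathbb E|S_k(v)|_\infty^q.$$
By Minkowski's inequality $W$ is a gauge, and $W\ge|\cdot|_\infty$. The Markov property gives
$$\mathbb EW(\xi^2\Gamma(v))^q=\beta^q\Big(W(v)^q-|v|_\infty^q+\beta^{-Kq}\,\mathbb E|S_K(v)|_\infty^q\Big)\le\beta^qW(v)^q.$$

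(ii)⇒(iii). By (9), subadditivity and (10),
$$\|W(V^+)\|_q\le\beta W(V)+\|W(\xi^2\psi)\|_q.$$
Now (3) gives the drift inequality for $W(V)^q$. Moreover, $\|y-\hat y\|^2\le NW(V)$.

(iii)⇒(i). Let $\mathcal V$ be an SSF of order $q$ for (8), and start at $x(0)=t\mathbf 1$. Then $x(k)^2\ge t^2S_k(\mathbf 1)$, so
$$c_0t^{2q}b_q(k)^q\le\mathbb E\mathcal V(k)\le\beta^k\mathcal V(0)+\frac c{1-\beta}.$$
Let $k\to\infty$ and then $t\to\infty$. This gives $b_q(k)\to0$, hence $\varrho_q<1$. ∎

If $\Gamma(v)=Av$, then $\mathbb ES_k(\mathbf 1)=A^k\mathbf 1$, so $\varrho_1$ is the spectral radius of $A$. The condition of [1] is therefore the case $q=1$. It always implies more than (5) gives for the weighted sum.

**Corollary 4.3.** Suppose $\varrho_1<1$, and let $q^*:=\sup\{q\ge1:\varrho_q<1\}$. Then $q^*>1$. For $1\le q<q^*$, every network with data $(\Gamma,\psi)$ and quadratic SPSFs satisfies
$$\mathbb P\Big\{\max_{k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\Big\}\le C(T+1)\varepsilon^{-2q}\quad\text{for all }T\ge0,\ \varepsilon>0,\tag{11}$$
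where $C$ depends only on $\Gamma,\psi,q$ and $V(0)$. For $q>q^*$, no constant $C$ works for (8) started at $\mathbf 1$.

*Proof.* For $q'>1$, $t\in(0,1)$ and $s=1-t+tq'$, Hölder's inequality gives
$$\varrho_s^s\le\varrho_1^{1-t}\varrho_{q'}^{tq'}.$$
Taking $t$ small shows $q^*>1$. Theorem 4.2 and (5) then give (11).

If $q>q^*$, choose $q^*<s<q'<q$. Since $\varrho_s\ge1>\varrho_1$, the same inequality forces $\varrho_{q'}>1$. Integrating (11) would give $\mathbb E\|y(T)\|^{2q'}=O(T)$. For (8), however, this moment is at least $b_{q'}(T)^{q'}\ge\varrho_{q'}^{q'T}$. ∎

The following tests avoid computing $\varrho_q$.

**Corollary 4.4.** Consider networks with quadratic SPSFs.

(a) Let $\Gamma(v)=Av$ and $\mu^TA\le\bar a\mu^T$ with $\mu>0$. Put $\bar b:=\max_{i,j}\mu_ia_{ij}/\mu_j$. If $q\ge1$ and
$$\bar a+2(q-1)\bar b<1,$$
then $(\sum_i\mu_iV_i)^q$ is an SSF of order $q$.

(b) Let $\Gamma(p)\le rp$ with $p>0$, and let each $\Gamma_i$ depend on at most $d$ coordinates, where $d\ge2$. If
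$$r\ln(2d^2)<1,$$
then there is an SSF of order $q=\ln(\sqrt2\,d)>1$.

*Proof.* (a) Put $t_i:=\mu_i(Av)_i$ and $Y:=\sum_it_i\xi_i^2$; we may assume some $t_i>0$. Gaussian integration by parts gives
$$\mathbb EY^q=\sum_it_i\,\mathbb E\big[Y^{q-1}+2(q-1)t_i\xi_i^2Y^{q-2}\big]\le\Big(\sum_it_i+2(q-1)\max_it_i\Big)\mathbb EY^{q-1}.$$
Since $\mathbb EY^{q-1}\le\|Y\|_q^{q-1}$, we get $\|Y\|_q\le(\bar a+2(q-1)\bar b)\mu^Tv$. This is (10) for a multiple of $\mu^Tv$.

(b) Let $\mathcal N_i$ be the set of coordinates on which $\Gamma_i$ depends. Monotonicity and homogeneity give
$$(\Gamma_i(v)/p_i)^q\le r^q\sum_{j\in\mathcal N_i}(v_j/p_j)^q.$$
Thus $\max_i\mathbb E(S_k(\mathbf 1)_i/p_i)^q$ grows by a factor of at most $r^qd\,\mathbb E|\xi_1|^{2q}$ per step.

We also have $\mathbb E|\xi_1|^{2q}\le\sqrt2(2q/e)^q$. Indeed, the ratio of the left side to the right side increases under $q\mapsto q+1$, because $\int_q^{q+1}\ln x\,dx\le\ln(q+\frac12)$, and it tends to one by Stirling's formula. Therefore
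$$\varrho_q\le r(\sqrt2\,d)^{1/q}\,2q/e=r\ln(2d^2)<1.\qquad∎$$

**Remark 4.5.** For $\Gamma_i(v)=r|v|_\infty$, the variable $|S_k(\mathbf 1)|_\infty$ is a product of independent factors. Hence
$$\varrho_1=r\,\mathbb E\max_{i\le N}\xi_i^2=(2+o(1))\,r\ln N,$$
and Corollary 4.4(b) is asymptotically sharp, including its constant. Every linear majorant of this gain has all entries at least $r$, so the condition of [1] requires $r<1/N$.

The deterministic condition $r<1$ is not sufficient. Take $N=2$, $r=0.7$ and $\psi=0$ in (8), and use the network as its own abstraction, with shared noise and $V_i=(x_i-\hat x_i)^2$. The hypotheses of [6, Theorem 5.3] hold with identity scalings. Yet at $\hat x=0$,
$$\mathbb E\max_iV_i^+=0.7\,(1+2/\pi)\max_iV_i,$$
and the factor exceeds one. So the maximum is not a simulation function.

### C. Bounded noise levels

Now suppose that the SPSFs have noise levels $\sigma_i$; they need not be quadratic. The relevant condition is
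$$\Gamma(p)\le rp\quad\text{for some }p>0\text{ and }r\in[0,1).\tag{12}$$
Given such $p$ and $r$, put
$$\bar\sigma^2:=\max_i\frac{\sigma_i^2}{p_i},\qquad\bar\psi:=\max_i\frac{\psi_i}{p_i},\qquad L:=\frac{\bar\sigma}{\sqrt{1-r}}.$$

We measure errors with a gauge $\mathsf n$, such as the maximum or Euclidean norm, and scale $p$ so that $\mathsf n(\sqrt p)\le1$. Let
$$\mathcal E:=\max_{k\le T}\mathsf n\big((\|y_{ii}(k)-\hat y_{ii}(k)\|)_i\big).$$
The *optimal precision* $\varepsilon^*$ is the infimum of all $\varepsilon$ such that $\mathbb P\{\mathcal E>\varepsilon\}\le\delta$ for every network with data $(\Gamma,\psi)$, noise levels $\sigma$ and $V(0)=0$, and for every abstract input. We compare it with a conditional value-at-risk of the single recursion (7), started at zero:
$$\bar\varepsilon:=\inf_{s\in\mathbb R}\Big(s+\frac{\mathbb E[\mathcal M-s]_+}\delta\Big),\qquad\mathcal M:=\max_{k\le T}\mathsf n(R(k)).$$

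**Theorem 4.6.** (a) Every network with data $(\Gamma,\psi)$ and noise levels $\sigma$ has an SSF if and only if (12) holds. In that case $\exp(\theta\max_iV_i/p_i)-1$ is an SSF whenever $0<2\bar\sigma^2\theta<(1-\sqrt r)^2$.

(b) Under (12), for $T\ge1$ and $0<\delta\le1/2$,
$$\varepsilon^*\le\bar\varepsilon\le\sqrt{\frac{\bar\psi}{1-r}}+\frac{\bar\sigma\sqrt{2\ln(N+1)}}{1-\sqrt r}+L\sqrt{2\ln\frac T\delta}.\tag{13}$$
If also $\psi_i\ge\sigma_i^2$ for all $i$, then $\varepsilon^*\ge\bar\varepsilon-2L$.

*Proof.* Under (12), write $|z|_p:=\max_i|z_i|/\sqrt{p_i}$ and $\eta:=\max_i[\xi_i]_+$. The map $H$ of (7) satisfies
$$|H(z,\xi)|_p\le\sqrt{r|z|_p^2+\bar\psi}+\bar\sigma\eta.\tag{14}$$

(a) The right side of (14) is at most $\sqrt r|z|_p+\sqrt{\bar\psi}+\bar\sigma\eta$. Apply (9) and (3) with $\phi(s)=e^{\theta s^2}-1$ and $\beta=\sqrt r$. The resulting constant is finite by the restriction on $\theta$. The lower bound follows from $\|y-\hat y\|^2\le(\sum_ip_i)\max_iV_i/p_i$.

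Conversely, consider the noise-free scalar network $x^+=\sqrt{\Gamma(x^2)}$, started at $t\mathbf 1$. An SSF gives
$$\limsup_{k\to\infty}\alpha\big(t|\Gamma^k(\mathbf 1)|_\infty^{1/2}\big)\le c/(1-\beta)$$
for all $t>0$, so $\Gamma^k(\mathbf 1)\to0$. Choose $K$ with $\Gamma^K(\mathbf 1)\le\mathbf 1/2$ and put $p:=\sum_{k<K}\Gamma^k(\mathbf 1)$. Subadditivity gives $\Gamma(p)\le p-\mathbf 1/2$, which implies (12).

(b) If $\varepsilon>s+\mathbb E[\mathcal M-s]_+/\delta$, then Markov's inequality and Theorem 4.1(b) give
$$\mathbb P\{\mathcal E>\varepsilon\}\le\frac{\mathbb E[\mathcal M-s]_+}{\varepsilon-s}\le\delta.$$
Hence $\varepsilon^*\le\bar\varepsilon$.

Suppose $z\le z'+t\sqrt p$ and $\psi=\psi'+\psi''$, with all quantities nonnegative. Subadditivity of the gauge $(z,s_1,s_2)\mapsto\sqrt{\Gamma_i(z^2)+s_1^2+s_2^2}$ gives
$$\sqrt{\Gamma(z^2)+\psi}\le\sqrt{\Gamma(z'^2)+\psi'}+\sqrt{rt^2p+\psi''}.\tag{15}$$
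Taking $\psi''=0$ shows that $H(\cdot,\xi)$ is $\sqrt r$-Lipschitz for $|\cdot|_p$. A perturbation $D$ of the noise sequence therefore changes $R(k)$, in that norm, by at most
$$\bar\sigma\sum_{l<k}r^{l/2}|D(k-1-l)|_\infty\le L\|D\|.$$
So $\mathsf n(R(k))$ and $\mathcal M$ are $L$-Lipschitz functions of the noise, whatever the offsets.

Let $m_0:=\sqrt{\bar\psi/(1-r)}$. By (14),
$$[\,|R(k+1)|_p-m_0]_+\le\sqrt r\,[\,|R(k)|_p-m_0]_++\bar\sigma\eta(k).$$
Since $\mathbb E\eta\le\sqrt{2\ln(N+1)}$, the mean of $\mathsf n(R(k))$ is at most the sum $m$ of the first two terms on the right of (13). Lemma 3.4(b) now gives $\mathbb Ee^{t\mathcal M}\le Te^{tm+t^2L^2/2}$ for $t>0$. The inequality $[x]_+\le e^{tx-1}/t$ yields $\bar\varepsilon\le t^{-1}\ln(\mathbb Ee^{t\mathcal M}/\delta)$. Optimizing over $t$ proves (13).

For the lower bound, consider the scalar network
$$x^+=\sqrt{\Gamma(x^2)+\psi-\sigma^2}+\sigma\varsigma,\qquad x(0)=0.$$
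It has the required data and noise levels. Let $R'$ and $\mathcal M'$ be defined as $R$ and $\mathcal M$, with offset $\psi-\sigma^2$, and drive all three recursions by the same noise.

Induction gives $|x_i(k)|\ge R_i'(k)$. Since $rL^2p+\sigma^2\le L^2p$, induction with (15) also gives $R(k)\le R'(k)+L\sqrt p$. Thus $\mathcal M'\le\mathcal E$ and $\mathcal M\le\mathcal M'+L$.

Let $\varepsilon>\varepsilon^*$ and write $\delta=Q(z)$ with $z\ge0$. Then $\mathbb P\{\mathcal M'>\varepsilon\}\le Q(z)$. Log-concavity of $Q$ gives $Q(z+t)\le2\delta Q(t)$ for $t\ge0$. By (1),
$$\mathbb E[\mathcal M'-\varepsilon]_+\le L\int_0^\infty Q(z+t)\,dt\le L\delta\sqrt{2/\pi}.$$
Choosing $s=\varepsilon+L$ in the definition of $\bar\varepsilon$ gives $\bar\varepsilon\le\varepsilon+2L$. ∎

For the largest local error, with $p=\mathbf 1$ and fixed $r,\bar\sigma,\bar\psi$, the gap $2L$ is independent of $N$, $T$ and $\delta$. The precision is then $O(\sqrt{\ln(NT/\delta)})$. For identical subsystems, the weighted sum in [1] gives order $\sqrt{NT/\delta}$.

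## V. Networks with Linear Gains

Throughout this section $\Gamma(v)=Av$ with $A\ge0$.

The noise intensity in (8) depends on the internal input, whereas in [1] it depends only on the local state. For that smaller class we obtain an exact condition at integer orders, using the classical lifting of moment equations to monomials.

The function $\pi_l(u,w):=\mathbb E(\sqrt u+\sqrt w\,\xi)^{2l}$ is a homogeneous polynomial of degree $l$ with nonnegative coefficients. Index rows and columns by multi-indices $n$ with $|n|=q$, and define $A^{[q]}\ge0$ by
$$\prod_{i=1}^N\pi_{n_i}\Big(\sum_{j\ne i}a_{ij}v_j,\ a_{ii}v_i\Big)=\sum_{|n'|=q}A^{[q]}_{nn'}v^{n'}.$$
In particular, $A^{[1]}=A$.

**Theorem 5.1.** Let $q\ge1$ be an integer. Consider the networks with data $(A,\psi)$ and quadratic SPSFs in which $g_i$ depends only on $x_i$ and $\hat g_i$ only on $\hat x_i$. All of them have an SSF of order $q$ if and only if
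$$\mu^T(A^{[q]}-I)<0\quad\text{for some }\mu>0.\tag{16}$$
In that case $\mathcal V=\sum_{|n|=q}\mu_nV^n$ is such an SSF.

*Proof.* Write $V_i^+=\|a+G\varsigma_i\|^2$, $B:=GG^T$ and $t:=\operatorname{tr}B$. Put $u_i:=\sum_{j\ne i}a_{ij}V_j$ and $w_i:=a_{ii}V_i+\psi_i$. The matrix $G$ does not depend on $\omega_i$, so (4) at $\omega_i=\hat\omega_i$ gives $t\le w_i$. At the actual input it gives $\|a\|^2+t\le u_i+w_i$.

The $l$th cumulant of $V_i^+$ is $2^{l-1}(l-1)!$ times
$$\operatorname{tr}B^l+l\,a^TB^{l-1}a\le t^l+l\,t^{l-1}(u_i+w_i-t)\le w_i^l+l\,w_i^{l-1}u_i.$$
The last step holds because the middle expression is nondecreasing in $t\in[0,u_i+w_i]$. The resulting bound is the $l$th cumulant of $(\sqrt{u_i}+\sqrt{w_i}\,\xi)^2$. Moments are polynomials in the cumulants with nonnegative coefficients, so independence gives
$$\mathbb E(V^+)^n\le\prod_i\pi_{n_i}(u_i,w_i).$$

Under (16), it follows that $\mathbb E\mathcal V^+\le\beta_0\mathcal V+C(1+|V|_\infty^{q-1})$ with $\beta_0<1$. Since $\mathcal V\ge(\min_n\mu_n)|V|_\infty^q$, the last term is absorbed by slightly increasing $\beta_0$ and adding a constant. The same lower bound shows that the order is $q$.

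Conversely, the scalar network
$$x_i^+=\Big(\sum_{j\ne i}a_{ij}x_j^2\Big)^{1/2}+\sqrt{a_{ii}}\,x_i\varsigma_i$$
belongs to the class. Started at $s\mathbf 1$, its moment vector $(\mathbb EV(k)^n)_{|n|=q}$ equals $s^{2q}(A^{[q]})^k\mathbf 1$, and each entry is at most $\mathbb E\|y(k)\|^{2q}$. As in the proof of Theorem 4.2, an SSF of order $q$ forces $(A^{[q]})^k\mathbf 1\to0$. Then $\mu^T:=\mathbf 1^T\sum_{k\ge0}(A^{[q]})^k$ satisfies (16). ∎

For bounded noise levels, linear gains also give a closed-form estimate.

**Theorem 5.2.** Consider a network with data $(A,\psi)$ and noise levels $\sigma_i$. For $w\in\mathbb R^N_{\ge0}$, put
$$m_k:=w^TA^kV(0)+\sum_{l<k}w^TA^l\psi,\qquad s_k:=\sum_{l<k}\max_j\,(w^TA^l)_j\,\sigma_j^2.$$
If $s_k>0$ and $\varepsilon>\sqrt{m_k}$, then
$$\mathbb P\{w^TV(k)\ge\varepsilon^2\}\le\exp\Big(-\frac{(\varepsilon-\sqrt{m_k})^2}{2s_k}\Big).$$

*Proof.* Fix $0<2\theta s_k<1$ and put $\theta_l:=\theta/(1-2\theta s_l)$. The function $\sqrt{w^TA^lV^+}$ is Lipschitz in the joint noise with squared constant $s_{l+1}-s_l$. By (2) and (4), for $l<k$,
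$$\mathbb E\exp(\theta_lw^TA^lV^+)\le\exp\big(\theta_{l+1}(w^TA^{l+1}V+w^TA^l\psi)\big).$$
Iterating backward from time $k$, and using $\theta_l\le\theta_k$, gives $\mathbb Ee^{\theta w^TV(k)}\le e^{\theta_km_k}$. Apply Markov's inequality with $1-2\theta s_k=\sqrt{m_k}/\varepsilon$, taking a limit if $m_k=0$. ∎

**Remark 5.3.** The functions $(x-P\hat x)^TM(x-P\hat x)$ constructed for linear systems in [1, Theorem 5.1] are quadratic. They have noise level equal to the operator norm of $\sqrt M\,[F,\,-P\hat F]$, and their offset is at least its squared Frobenius norm. Hence $\psi_i\ge\sigma_i^2$ holds automatically there.

## VI. Example

Consider the four-subsystem network of [1, Section VI], with the local constants reported there. They give $A=0.02I+0.88\Pi$ for a permutation matrix $\Pi$, and $\psi_i=\sigma_i^2=0.0025$. For zero initial states, $T=10$ and $\varepsilon=1$, the bound of [1] on the failure probability is $1-0.99^{10}\approx0.096$.

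Theorem 5.2 with $w=\mathbf 1$ gives $m_k=0.1(1-0.9^k)$ and $s_k=m_k/4$. For $1\le k\le10$ the exponent is below $-17$. The same abstraction and interface therefore fail with probability less than $10e^{-17}<5\cdot10^{-7}$.

Next, take quadratic SPSFs with no bound on the noise level.

- For $A=(0.9/N)\mathbf 1\mathbf 1^T$, Corollary 4.4(a) gives every order $1\le q<1+N/18$, whereas [1] gives order one.
- For $N=1000$ and $\Gamma_i(v)=r|v|_\infty$, the condition of [1] requires $r<0.001$. Corollary 4.4(b) allows $r\le0.068$ and gives (11) with decay $\varepsilon^{-14}$.

## VII. Discussion

For independent Gaussian noises and convex homogeneous gains, quadratic local inequalities determine a worst network. That network gives the exact composition condition at every order $q\ge1$ and the critical tail exponent. With bounded noise levels, the deterministic condition is exact, and the hypotheses of Theorem 4.6(b) determine the optimal precision within $2L$.

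These are worst-case statements, and a particular network may behave better. For general nonlinear gains we proved only the improvement in Corollary 3.5. We have not treated the endpoint $q=q^*$, exactness at noninteger orders for the class in Theorem 5.1, or efficient computation of $\varrho_q$ in general.

## References

[1] A. Lavaei, S. Esmaeil Zadeh Soudjani, R. Majumdar, and M. Zamani, "Compositional abstractions of interconnected discrete-time stochastic control systems," arXiv:1709.10312, 2017.

[2] A. Lavaei, S. Soudjani, and M. Zamani, "Compositional construction of infinite abstractions for networks of stochastic control systems," arXiv:1801.10505.

[3] A. Lavaei, S. Soudjani, and M. Zamani, "Compositional abstraction of large-scale stochastic systems: A relaxed dissipativity approach," arXiv:1902.01223.

[4] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, and A. Saoud, "Compositional approximately bisimilar abstractions of stochastic interconnected systems," arXiv:2610.34895.

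[5] A. Lavaei, S. Soudjani, A. Abate, and M. Zamani, "Automated verification and synthesis of stochastic hybrid systems: A survey," arXiv:2101.07491.

[6] A. Lavaei, S. Soudjani, and M. Zamani, "Compositional (in)finite abstractions for large-scale interconnected stochastic systems," arXiv:1808.00893.

[7] J. Steinhardt and R. Tedrake, "Finite-time regional verification of stochastic non-linear systems," *Int. J. Robotics Research*, vol. 31, 2012.

[8] Z. Liu, S. Jafarpour, and Y. Chen, "Probabilistic reachability of discrete-time nonlinear stochastic systems," arXiv:2409.09334.

[9] D. O. Adu, Z. Xiao, and Y. Chen, "Sequential probabilistic tubes for discrete-time systems with multiplicative sub-Gaussian noise," arXiv:2612.39855.

[10] G. Pagès, "Convex order for path-dependent derivatives: A dynamic programming approach," arXiv:1407.6348.

[11] B. Jourdain and G. Pagès, "Convex order, quantization and monotone approximations of ARCH models," arXiv:1910.00799.

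[12] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[13] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[14] S. Aida, T. Masuda, and I. Shigekawa, "Logarithmic Sobolev inequalities and exponential integrability," *J. Funct. Anal.*, vol. 126, 1994.

[15] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Related Fields*, vol. 126, 2003.
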